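\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{No Room in the Tails:\\When Adversarial Examples Stop Implying Backdoors\\in a Two-Layer Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ showed that an adversarial example can be converted into a backdoor, provided that the activations of the data at some layer are linearly independent. We determine how far this implication extends for one standard model: a two-layer ReLU classifier with $m$ orthonormal neurons and balanced $\pm1$ output weights, on Gaussian inputs in $\R^d$, with $C\log^2d\le m\le d/2$. Take a typical target at distance $\eps$ from the decision boundary, and $N$ random clean points labeled by the classifier. With high probability, and up to logarithmic factors, a backdoor of the same width exists if and only if $N\lesssim(md)^{3/2}/\eps$. Below this threshold, an explicit first-layer perturbation of nearly minimal norm succeeds. Above it, no choice of weights succeeds, although the adversarial examples remain. The least fraction of inputs that a backdoor must relabel is $\Theta(\eps/\sqrt{md})$, whereas one extra neuron makes it exponentially small. The main tool is a sharp stability theorem for this classifier, which uses only labels and places no bound on the attacker's weights.
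\end{abstract}

\section{Introduction}

A participant in federated learning can try to steer the shared model towards a \emph{backdoor}: a model that keeps the labels of the clean data but mislabels a chosen target \cite{bagdasaryan}. Wang et al.\ \cite{wang} gave two reasons, among others, to expect such models to exist and to go unnoticed. First, if the target has an adversarial example at distance $\eps$, then a change of one layer, of norm proportional to $\eps$, creates a backdoor. Second, a backdoor can be confined to a set of exponentially small measure, in the tail of the input distribution.

The first result assumes that the activation vectors of all the data points are linearly independent at some layer. For a network with $d$ inputs and $m\le d$ hidden neurons, this allows at most $d$ points. The informal statement in \cite{wang} omits the assumption, and federated data sets are much larger than this. Does the implication survive when the data outnumber the width, or even the parameters? And can an attacker who must keep the architecture always hide in the tail?

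A negative answer has to exclude every network of the given width. This includes networks that are far from the original, that have huge weights which nearly cancel, or that give up a neuron in order to use it elsewhere. The only constraint on them is that they reproduce the clean \emph{labels}.

\paragraph{Our contributions.}
We answer both questions for the two-layer ReLU classifier $f$ with $m$ orthonormal neurons and balanced $\pm1$ output weights, under standard Gaussian inputs.

\begin{inftheorem}[informal]
Let $C\le m\le d$. If any network of width $m$ has the same labels as $f$ outside a set of measure $\delta\le c/m$, then a positive multiple of it is within $Cm\delta(1+|x|)$ of $f$ at every $x\in\R^d$.
\end{inftheorem}

The next two statements assume $C\log^2d\le m\le d/2$. They concern a \emph{regular} target at distance about $\eps$ from the decision boundary. Regular targets include $99\%$ of inputs, as well as points deep in the tail.

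\begin{inftheorem}[informal]
The least fraction of inputs that a width-$m$ network must relabel in order to relabel the target is $\Theta(\eps/\sqrt{md})$.
\end{inftheorem}

\begin{inftheorem}[informal]
Given $N$ random clean points, a width-$m$ backdoor exists up to $N=(md)^{3/2}/\eps$ and not beyond, with high probability and up to logarithmic factors. Below this threshold, a perturbation of norm $O(\eps/\sqrt d)$ suffices.
\end{inftheorem}

\paragraph{What the threshold implies.}
For $m=d/2$ and constant $\eps$, the implication of \cite{wang} extends from $d$ clean points to about $d^3$, with the same norm bound up to a constant. This is well past the $d^2$ parameters of the network. After that point the implication is false. The network still has adversarial examples of relative size $O(1/\sqrt d)$ at most inputs, but these inputs admit no backdoor. Since this covers all weights, it holds for any aggregation rule and any number of attackers.

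The results also quantify the value of keeping validation data secret. About $\sqrt{md}/\eps$ fresh labeled points expose any fixed width-$m$ backdoor with probability $0.99$. If the attacker sees the points first, about $(md)^{3/2}/\eps$ are needed.

\paragraph{Related Work.}
Evans and Tanner \cite{evans} give exact minimal single-layer perturbations under row-space and invertibility conditions. They also bound from below the norm needed to change a label, which does not exclude large perturbations. Manoj and Blum \cite{manoj} tie backdoors to excess capacity, defined through classifiers that agree with the original almost surely. Our Theorem 1 is a quantitative statement that $f$ lacks such capacity. The attack by one extra neuron is due to Tyukin et al.\ \cite{tyukin}. Goldwasser et al.\ \cite{goldwasser} construct computationally undetectable backdoors in models that the attacker trains.

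Exact identifiability of ReLU networks from their real outputs is well studied; see \cite{grillo}. The closest quantitative result we know is by Xu, Bastani and Bastani \cite{xu}. On the sphere, for a teacher with separated neurons, they show that $L^1$ error $\eta\le c/(md)^2$ implies uniform error $O(m^2d^{3/2}\sqrt\eta)$. Their teacher need not be orthonormal, but they use real outputs, and both networks must have unit-norm neurons and output weights equal to one. We take from them and from Tian \cite{tian} the idea that every kink of the teacher must be matched by a neuron of the student. We know of no earlier bound for such networks that uses only labels, allows arbitrary weights, and is sharp in $m$, $d$ and $\delta$.

The exponent $3/2$ is familiar for halfspaces, where it is the VC dimension times a disagreement coefficient of order $\sqrt d$ \cite{hanneke}. For smooth classes with $P$ parameters, Friedman \cite{friedman} and Mahalanabis \cite{mahalanabis} bound that coefficient by $O(P^{3/2})$ and $O(P)$ respectively, in the limit of vanishing error. Zhu and Nowak \cite{zhu} treat neural networks under additional assumptions and leave a general study open. Remark \ref{rem:dis} gives $O(\sqrt P)$ for $f$ at all but exponentially small errors. Finally, our attack adapts the one-step memorization idea of Daniely \cite{daniely} and Bubeck et al.\ \cite{bubeck}, applying it only to points near the boundary.

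\section{Edge-case backdoors for a two-layer classifier}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $x\sim\mathcal N(0,I_d)$. Let $m\le d$ be even, let $\sigma(t)=t_+=\max(t,0)$, and put
\[
f(x)=\sum_{k=1}^m a_k\sigma(x_k),\qquad a_k=1\ \ (k\le m/2),\qquad a_k=-1\ \ (m/2<k\le m).
\]
By rotation invariance, this covers any orthonormal hidden weights. Both layers of $f/\sqrt m$ have operator norm one, as \cite{wang} requires. The \emph{label} of a function $g$ at $x$ is $\one[g(x)>0]$. We say that $g$ \emph{flips} $x$ if its label there differs from that of $f$. We write $\delta(g)$ for the probability that $g$ flips $x$.

The attacker may choose any member of
\[
\G_m=\Big\{L_0+\sum_{k=1}^m c_k\sigma(L_k)\ :\ c_k\in\R,\ L_0,\dots,L_m\text{ affine}\Big\}.
\]
Thus biases and a skip connection are allowed. Since $\sigma(t)=(t+|t|)/2$, we may equally write $g=L_0+\sum_k c_k|L_k|$. We may then rescale each $L_k$, $k\ge1$, by any nonzero number, adjusting $c_k$. For $L(x)=u\cdot x+\beta$ we set $\|L\|^2=|u|^2+\beta^2$.

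The clean set $\D$ consists of $N$ independent Gaussian points $x^{(1)},\dots,x^{(N)}$, labeled by $f$. Following \cite{wang}, a \emph{backdoor} for a target $x^*$ is a network that flips $x^*$ and flips no point of $\D$. The target is fixed independently of $\D$. We write $z$, $z_j$, $z_*$ for the last $n=d-m$ coordinates of $x$, $x^{(j)}$, $x^*$.

\begin{definition}
The \emph{margin} of $x^*$ is $\eps=|f(x^*)|/\sqrt m$. The target is \emph{regular} if $1/d\le\eps\le10$, $|x^*|\le2\sqrt d$, $|z_*|\ge\sqrt d/2$, and each half of the hidden layer has between $m/8$ and $3m/8$ active neurons at $x^*$.
\end{definition}

\begin{remark}
For $C\le m\le d/2$, a Gaussian point is regular with probability at least $0.99$. Stretching the $z$-part of a typical point to length $1.5\sqrt d$ keeps it regular and lowers its density by a factor $e^{-cd}$. So edge cases in the sense of \cite{wang} are included.

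The distance from a regular target to the other label lies in $[\eps,3\eps]$. The lower bound holds because $f$ is $\sqrt m$-Lipschitz. For the upper bound, raise equally the active coordinates of the half whose sign opposes $f(x^*)$.
\end{remark}

We consider three attacks on a regular target. Assume $f(x^*)<0$; otherwise replace $f$ by $-f$ and exchange the two halves. A matrix $V\in\R^{(m/2)\times n}$ defines the first-layer perturbation
\[
f_V(x)=\sum_{k\le m/2}\sigma\big(x_k+(Vz)_k\big)-\sum_{m/2<k\le m}\sigma(x_k).
\]
Let $\alpha(x)=(\one[x_k>0])_{k\le m/2}$, and let $b(x)$ be this vector with its mean entry subtracted from each entry. Subscripts $j$ and $*$ denote their values at $x^{(j)}$ and $x^*$.

\paragraph{(a) Rank-one attack:} Without seeing $\D$, use
\[
V_*=\frac{2\eps\sqrt m}{|b_*|^2|z_*|^2}\,b_*z_*^\top .
\]

\paragraph{(b) Rank-one attack with repair:} Given $\D$, also push the endangered clean points away from the boundary. For a large constant $K$, let $t=K\eps\log d/\sqrt d$, $J=\{j:|f(x^{(j)})|\le t\}$ and $y_j=\operatorname{sign}f(x^{(j)})$. Use
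\begin{equation}\label{eq:attack}
V=V_*+\frac{40t}{mn}\sum_{j\in J}y_j\,b_jz_j^\top .
\end{equation}

\paragraph{(c) Spare-neuron attack \cite{tyukin}:} Add to $f$ a large multiple of $\sigma(x\cdot x^*-|x^*|^2/2)$. This flips $x^*$ and changes $f$ only on a halfspace of measure at most $e^{-|x^*|^2/8}\le e^{-d/32}$. It is also the mechanism behind Proposition 2 of \cite{wang}. The resulting network has width $m+1$.

\section{Backdoors exist up to a threshold and then disappear}

We state the results with short sketches. Complete proofs are in the appendix.

\begin{theorem}[labels determine the network]\label{thm:rigid}
Let $C\le m\le d$, and let $g\in\G_m$ satisfy $\delta(g)\le c/m$. Then there is a $\lambda>0$ such that
\[
|\lambda g(x)-f(x)|\le Cm\,\delta(g)\,(1+|x|)\qquad\text{for all }x\in\R^d.
\]
Moreover, after permuting and rescaling the neurons of $g$, we have $\sum_{k=1}^m\|L_k-x_k\|^2\le Cm\,\delta(g)^2$.
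\end{theorem}

\begin{proof}[Proof sketch]
We match neurons of $g$ to coordinates, one at a time. Across each unmatched hyperplane $x_i=0$ we build short segments on which $f$ labels the midpoint differently from both ends. The segments never cross an already matched neuron of $g$, so the weights of those neurons are irrelevant. If no further neuron can be matched, then $g$ is affine on most segments and flips one of their three points. This contradicts $\delta(g)\le c/m$. Once all neurons are matched, we compare $f$ with a linearization of $g$ inside each orthant, where the input distribution is log-concave.
\end{proof}

Theorem \ref{thm:rigid} leaves no room for attack (c) within the architecture. The next result shows that its rate cannot be improved.

\begin{theorem}[the price of a backdoor]\label{thm:price}
Let $C\log^2d\le m\le d/2$, and let $x^*$ be regular with margin $\eps$. Then
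\[
\frac{c\,\eps}{\sqrt{md}}\le\inf\{\delta(g):g\in\G_m\text{ flips }x^*\}\le\frac{C\eps}{\sqrt{md}}.
\]
Attack (a) attains the upper bound.
\end{theorem}

\begin{proof}[Proof sketch]
For the lower bound, evaluate Theorem \ref{thm:rigid} at $x^*$. Attack (a) moves a typical output by $O(\eps/\sqrt d)$, while $f$ is spread over a range of order $\sqrt m$.
\end{proof}

An attacker who sees $\D$ can arrange for the flipped set to miss it, as long as $N$ is not too large.

\begin{theorem}[the threshold for adversarial examples $\Rightarrow$ backdoors]\label{thm:threshold}
Let $C\log^2d\le m\le d/2$, and let $x^*$ be regular with margin $\eps$. Each of the following holds with probability at least $1-1/d$ over $\D$.
\begin{enumerate}
\item[(i)] If $N\le c\,(md)^{3/2}/(\eps\log^3d)$, then attack (b) is a backdoor for $x^*$, and $\|V\|_F\le C\eps/\sqrt d$.
\item[(ii)] If $N\ge C(md)^{3/2}(\log d)/\eps$, then $\G_m$ contains no backdoor for $x^*$. It contains none for any other $x$ with $|x|\le2\sqrt d$ and margin at least $\eps$ either.
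\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In (i), only $O(md/\log^2d)$ clean points are endangered, so their repair terms hardly interfere with each other. In (ii), every network consistent with $\D$ has $\delta(g)=O(md\log N/N)$, which is below the price of a backdoor.
\end{proof}

The norm in (i) is optimal up to a constant. A first-layer perturbation of operator norm $v$ changes $f(x^*)$ by at most $\sqrt m\,v|x^*|$, so flipping $x^*$ needs $v\ge\eps/(2\sqrt d)$. The bound in \cite{wang} is of order $\eps/\rho$, where $\rho\le|x^*|\le2\sqrt d$ is the least singular value of the activation matrix. Their construction preserves the real outputs on $\D$, while ours preserves the labels.

\begin{remark}\label{rem:dis}
For $C\le m\le d$ and any $\delta>0$, the inputs flipped by at least one $g\in\G_m$ with $\delta(g)\le\delta$ have measure at most $C\delta\sqrt{md}+e^{-cm}$. This is trivial for $\delta>c/m$. Otherwise, by Theorem \ref{thm:rigid}, such inputs satisfy $|x|>2\sqrt d$ or $|f(x)|\le Cm\sqrt d\,\delta$, and Lemma \ref{lem:slab}(a) below applies.
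\end{remark}

\section{Conclusion}

For the classifier studied here, adversarial examples yield backdoors far beyond the linear independence regime, but only up to about $(md)^{3/2}/\eps$ clean points. The protection beyond that point is lost with a single spare neuron, so it should not be expected of overparameterized models. A factor $\log^4d$ remains between the two sides of Theorem \ref{thm:threshold}. We leave open this gap, the range $1/m\ll\delta\ll1/\sqrt m$ in Theorem \ref{thm:rigid}, and the extension to correlated neurons and deeper networks.

\appendix
\section{Proofs}

Throughout, $m$ exceeds a sufficiently large absolute constant. Vectors in $\R^m$ are padded with zeros when viewed in $\R^d$.

\subsection{Estimates near the decision boundary}

Affine images of log-concave distributions are log-concave. Every isotropic log-concave density $p$ on $\R$ or $\R^2$ satisfies \cite{lv,klt}
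\begin{equation}\label{eq:lc}
p(y)\le Ce^{-c|y|}\ \text{ for all }y,\qquad p(y)\ge c\ \text{ for }|y|\le1/9.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:relu}
0\le\sigma(y+v)-\sigma(y)-\one[y>0]\,v\le(|v|-|y|)_+ .
\end{equation}

Let $s=(\operatorname{sign}x_k)_{k\le m}$, $A=\{k:s_k=1\}$ and $\mu=\sqrt{2/\pi}$. Given $s$, the coordinates of $x$ are independent and log-concave, with variances in $[1/3,1]$ and mean vector $\mu s$. Also, $f$ is then linear, with mean $\mu\,a\cdot s/2$. Its gradient is $a_A$, the restriction of $a$ to $A$.

Split $[m]$ into three blocks of nearly equal size. Let $\Omega$ be the event that at least $45\%$ of the coordinates in each block are positive, and let $\mathcal C=\{|a\cdot s|\le\sqrt m/100\}$. Then $\PP(\Omega^c)\le e^{-cm}$ and $\PP(\mathcal C)\ge c$, even conditionally on one coordinate.

\begin{lemma}\label{lem:slab}
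Let $I$ be an interval and $F=\{f\in I\}\cap\Omega$. Let $\PP'$ and $\E'$ be either unconditional, or conditional on $x_i=\xi$ for one $i\le m$ and $|\xi|\le1$. In the unconditional case, ignore the restrictions involving $i$.
\begin{enumerate}
\item[(a)] If $Q$ is a sum of square-integrable functions of at most two coordinates each, then $\E'[Q^2\one_F]\le C|I|m^{-1/2}\,\E'Q^2$.
\item[(b)] If $k\in[m]\setminus\{i\}$ and $M$ is affine with $x_k$-coefficient in $[-\frac12,\frac12]$, then $\E'[(|M|-|x_k|)_+\one_F]\le C|I|m^{-1/2}\,\E'M^2$.
\item[(c)] If $L\ne0$ is affine and does not involve $x_i$, then $\PP'(|L|\le t,\,F)\le C|I|m^{-1/2}\,t/\|L\|+e^{-cm}$ for all $t>0$.
\item[(d)] If $I\subseteq[-1,1]$, then $\PP'(F)\ge c|I|m^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We prove this with up to two coordinates fixed at arbitrary values. The Hoeffding decomposition writes $Q$ as an orthogonal sum of functions of at most two free coordinates. Each term misses some block. Hence $Q=Q_1+Q_2+Q_3$, where $Q_j$ does not involve block $j$ and $\sum_j\E'Q_j^2=\E'Q^2$.

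Condition on the coordinates outside block $j$ and on the signs inside it. This determines $Q_j$ and $\one_\Omega$. On $\Omega$, the variable $f$ is log-concave with variance at least $cm$. By \eqref{eq:lc} it lies in $I$ with probability at most $C|I|/\sqrt m$. Now use $Q^2\le3\sum_jQ_j^2$.

(b) Let $M_0$ be $M$ without its $x_k$ term, and let $\nu^2=\E'M_0^2\le\E'M^2$. Then
\[
(|M|-|x_k|)_+\le(|M_0|-|x_k|/2)_+\le\min\big(|M_0|,\,8M_0^4/|x_k|^3\big).
\]
Fix $x_k=y$ and apply (a) to $1$, $M_0$ and $M_0^2$. The conditional expectation in question is at most $C|I|m^{-1/2}\min(\nu,\nu^4/|y|^3)$. Integrate over $y$.

(c) Write $L=u\cdot x+\beta$. By (a) we may assume $t\le\|L\|/4$, and then we may assume $u\ne0$. We have $u\cdot a_A=\frac12u\cdot a+\frac12\sum_ku_ka_ks_k$. By Hoeffding's inequality, $|u\cdot a_A|\le0.6|u|\sqrt m$ except with probability $e^{-cm}$. On $\Omega$ we have $|A\setminus\{i\}|\ge0.44m$. So the cosine between $u$ and $a_{A\setminus\{i\}}$ is at most $0.91$ in absolute value.

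Given such an $s$, the covariance matrix of $(L/|u|,f/\sqrt m)$ has eigenvalues in $[c,C]$. If $|\beta|\le|u|$, the density bound in \eqref{eq:lc} finishes the proof. Otherwise $t\le|\beta|/2$. The conditional mean of $L$ is $\beta+\mu\,u\cdot s$, so the conditional probability is at most
\[
C\,\frac{t}{|u|}\,\frac{|I|}{\sqrt m}\exp\Big(-c\,\frac{|\beta|/2-|u\cdot s|}{|u|}\Big).
\]
Average over $s$, using $\E'e^{c|u\cdot s|/|u|}\le C$ and $e^{-c|\beta|/(2|u|)}\le C|u|/|\beta|$.

(d) Given $s\in\mathcal C\cap\Omega$, the standard deviation of $f$ lies in $[\sqrt m/3,\sqrt m]$. All of $[-1,1]$ is within $1/50$ standard deviations of its mean. Apply the lower bound in \eqref{eq:lc}.
\end{proof}

\subsection{Matching one more neuron}

\begin{lemma}\label{lem:match}
There are absolute constants $\kappa,c_0,C_0>0$ with the following property. Let $g=L_0+\sum_kc_k|L_k|\in\G_m$ satisfy $\delta(g)\le\eta/\sqrt m$, where $1/m\le\eta\le c_0/\sqrt m$. Let $S\subseteq[m]$ have size $\ell\ge1$. Suppose that $L_k=x_k+R_k$ for $k\in[m]\setminus S$, with $\sum_{k\notin S}\|R_k\|^2\le\kappa^2$. Then there are $i,k\in S$ such that a nonzero multiple of $L_k$ equals $x_i+R$, where $R$ does not involve $x_i$ and
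\[
\|R\|\le C_0\big(\eta+\sqrt{\eta/\ell}\big).
\]
\end{lemma}

\begin{proof}
Let $K_0\ge1$ be a large constant and put $r=K_0(\eta+\sqrt{\eta/\ell})\ge1/m$. Suppose that no pair $i,k\in S$ achieves $\|R\|\le K_0r$. We derive a contradiction, which proves the lemma with $C_0=K_0^2$.

Put $\omega=\kappa+1/K_0+r\sqrt\ell+m^{-1/2}$. Since $r\sqrt\ell\le K_0(c_0+\sqrt{c_0})$, we can make $\omega$ as small as we like by choosing $\kappa$ and $K_0$ first and $c_0$ afterwards. Below, $o(1)$ tends to zero with $\omega$, uniformly in everything else. The constants $c,C,C_1$ do not depend on $\kappa,K_0,c_0$.

\medskip\noindent\emph{Step 1: segments that avoid the matched neurons.}
Let $\mathbf R(x)\in\R^d$ have entries $R_k(x)$ for $k\in[m]\setminus S$ and zeros elsewhere. Let $B$ be its linear part, and put $T(x)=x+\mathbf R(x)$. Write $(I+B)^{-1}=I+H$. Then $H=-B(I+B)^{-1}$, so $\|H\|_F\le2\kappa$ and the rows of $H$ outside $[m]\setminus S$ vanish. For $i\in S$, put $p_i=He_i$ and $\rho_i=|p_i|+m^{-1/2}$. Then
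\begin{equation}\label{eq:rho}
\rho_i\le2\omega,\qquad\sum_{i\in S}\rho_i\le2\sqrt\ell .
\end{equation}

Fix $i\in S$. Let $\Pi$ be the projection onto the first $m/2$ coordinates, and define $\tau$ by
\begin{equation}\label{eq:tau}
\tfrac12a\cdot p_i+\tau\mu m/4=-a_i/2 .
\end{equation}
Thus $|\tau|\le C\rho_i/\sqrt m$. Define
\[
w(x)=r(I+H)\big(e_i+\tau\Pi T(x)\big)=r\big(e_i+q(x)\big),\qquad q=p_i+\tau\Pi x+\tau\psi,
\]
where $\psi=\Pi\mathbf R+H\Pi T$. The maps $\psi$ and $q$ are affine, take values in $\R^m$, and satisfy $\E|\psi|^2\le C\kappa^2$ and $\E|q|^2\le C\rho_i^2$. Conditioning on $x_i=\xi\in[-1,1]$ at most doubles these moments.

We consider the segment $\{x+tw(x):|t|\le1\}$. Along it,
\[
T(x+tw)=T(x)+tr\big(e_i+\tau\Pi T(x)\big).
\]
So for $k\in[m]\setminus S$, the value $L_k(x+tw)$ is either $L_k(x)$ or $(1+tr\tau)L_k(x)$. Hence $|L_k|$ is affine on the segment.

We draw the midpoint from
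\[
\mathcal B_i=\{|x_i|\le r/100,\ -r/4\le a_if(x)<0\}\cap\Omega,
\]
and write $\PP_i,\E_i$ for conditioning on $\mathcal B_i$. By Lemma \ref{lem:slab}(d), $\PP(\mathcal B_i)\ge cr^2/\sqrt m$. By parts (a) and (d), $\E_iQ^2\le C\sup_\xi\E'Q^2$ for every $Q$ as in (a). In particular, for an absolute constant $C_1$,
\begin{equation}\label{eq:q}
|q|\le C_1\rho_i\le1/100
\end{equation}
holds with $\PP_i$-probability at least $0.9$.

\medskip\noindent\emph{Step 2: $f$ labels the midpoint differently from both ends.}
Let $Z=a_i/2+\sum_{k\in A\setminus\{i\}}a_kq_k$. By \eqref{eq:tau} and $(p_i)_i=0$,
\[
Z=\frac12\sum_{k\le m}a_ks_k(p_i)_k+\tau\Big(\sum_{k\le m/2,\,k\ne i}\sigma(x_k)-\frac{\mu m}4\Big)+\tau\sum_{k\in A\setminus\{i\}}a_k\psi_k .
\]
Independence bounds the first two terms, since $\E\sigma(x_k)=\mu/2$. Cauchy--Schwarz bounds the third. This gives $\E'Z^2\le C(|p_i|^2+\tau^2m)\le C\rho_i^2$. As $Z$ is a sum of functions of two coordinates, $\E_iZ^2\le C\rho_i^2$.

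Next let $Y=\sum_{k\le m,\,k\ne i}(r|q_k|-|x_k|)_+$. The $x_k$-coefficient of $rq_k$ is $O(r|\tau|)$, so Lemma \ref{lem:slab}(b) gives $\E_iY\le Cr^2\rho_i^2$. Therefore $|Z|\le1/100$ and $Y\le r/100$ with $\PP_i$-probability $1-o(1)$.

Assume these two bounds and \eqref{eq:q}. Move from $x$ to $x\pm w$. By \eqref{eq:relu}, the neurons of $f$ other than $i$ change the output by $\pm r(Z-a_i/2)$, with error at most $Y$. Neuron $i$ changes it by $a_ir$ at $x+w$ and by $0$ at $x-w$, with error at most $r/50$. For both signs, then,
\[
|f(x\pm w)-f(x)-a_ir/2|\le r/25 .
\]
Hence $a_if(x)<0<a_if(x\pm w)$. All three points lie in $U_i=\{|f|\le r,\ |x_i|\le2r\}$.

\medskip\noindent\emph{Step 3: moving to the ends nearly preserves measure.}
The affine maps $\Phi_\pm(x)=x\pm w(x)$ have linear parts $I\pm r\tau(I+B)^{-1}\Pi(I+B)$, with determinants $(1\pm r\tau)^{m/2}$. For the Gaussian density $\varphi$,
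\[
\log\frac{\varphi(x)}{\varphi(\Phi_\pm x)\det\Phi_\pm}=\pm r\Big(x_i+x\cdot q-\frac{\tau m}2\Big)+\frac{|w|^2}2+O(mr^2\tau^2).
\]
Here $x\cdot q-\tau m/2=x\cdot p_i+\tau(|\Pi x|^2-m/2)+\tau\,x\cdot\psi$ is a quadratic polynomial. Since $\psi$ takes values in $\R^m$, Cauchy--Schwarz and Gaussian fourth moments give $\E'(x\cdot\psi)^2\le Cm\kappa^2$. So the polynomial has second moment at most $C\rho_i^2$ under $\E'$, and hence under $\E_i$. On \eqref{eq:q}, outside an event of $\PP_i$-probability $o(1)$, we obtain
\begin{equation}\label{eq:density}
\varphi(x)\le2\varphi(\Phi_\pm x)\det\Phi_\pm .
\end{equation}

\medskip\noindent\emph{Step 4: unmatched neurons rarely cross the segment.}
Let $k\in S$ with $L_k\neq0$, and normalize $\|L_k\|=1$. Write $L_k=u_{ki}x_i+L_{ki}$, where $L_{ki}$ does not involve $x_i$. Then $\|L_{ki}\|^2=1-u_{ki}^2$. If $x\in\mathcal B_i$ satisfies \eqref{eq:q} and $L_k$ vanishes somewhere on the segment, then $|L_{ki}(x)|\le r(2|u_{ki}|+C_1\rho_i)$. By Lemma \ref{lem:slab}(c) and (d), this has $\PP_i$-probability at most
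\begin{equation}\label{eq:cross}
Cr\,\frac{|u_{ki}|+\rho_i}{\|L_{ki}\|}+Cm^{3/2}e^{-cm}.
\end{equation}

For each $k$, at most one $i$ has $u_{ki}^2>1/2$. For that $i$, our supposition gives $\|L_{ki}\|>K_0r|u_{ki}|$, so the first term is at most $C/K_0$. For every other $i$ we have $\|L_{ki}\|\ge1/2$. By \eqref{eq:rho} and $\sum_{i\in S}|u_{ki}|\le\sqrt\ell$, these first terms sum to at most $Cr\sqrt\ell$. Thus the sum of \eqref{eq:cross} over all $i,k\in S$ is $o(1)\,\ell$.

\medskip\noindent\emph{Step 5: counting the flipped points.}
Let $G_i\subseteq\mathcal B_i$ be the set on which the conclusions of Steps 2 and 3 hold and $g$ is affine on the segment. We have shown that $\sum_{i\in S}\PP_i(G_i)\ge(0.9-o(1))\ell$. Hence $\sum_{i\in S}\PP(G_i)\ge c\ell r^2/\sqrt m$.

Let $E$ be the set of points flipped by $g$. An affine function cannot label a midpoint differently from both ends. So for $x\in G_i$, one of $x,\Phi_+x,\Phi_-x$ lies in $E\cap U_i$. By \eqref{eq:density} and a change of variables, $\PP(G_i)\le5\,\PP(E\cap U_i)$.

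Let $W=\#\{i\in S:|x_i|\le2r\}$, so that $\E W^2\le C(\ell r+\ell^2r^2)$. Sum over $i$ and discard $\Omega^c$, which costs a negligible $\ell e^{-cm}$. By Cauchy--Schwarz and Lemma \ref{lem:slab}(a),
\[
\frac{c\ell r^2}{\sqrt m}\le\E\big[W\one_E\one_{\{|f|\le r\}\cap\Omega}\big]\le C\Big(\delta(g)\,\frac r{\sqrt m}\,(\ell r+\ell^2r^2)\Big)^{1/2}.
\]
Therefore $\eta\ge\sqrt m\,\delta(g)\ge c\min(r,\ell r^2)\ge cK_0\eta$. This is false for large $K_0$.
\end{proof}

\subsection{The linearized network}

\begin{lemma}\label{lem:linear}
Let $\Delta_k(x)=v_k\cdot x+\beta_k$ for $0\le k\le m$. Suppose that $\sum_{k=1}^ma_kv_{kk}=0$ and that $D=(\sum_{k=0}^m\|\Delta_k\|^2)^{1/2}$ lies in $(0,1]$. Put
\begin{equation}\label{eq:h}
h=\Delta_0+\sum_{k=1}^ms_k\Delta_k-\mu\sum_{k=1}^mv_{kk}.
\end{equation}
Then, for an absolute constant $c_1\in(0,1)$,
\[
\PP\big(\Omega,\ fh<0,\ |f|\le c_1D/4,\ |h|\ge c_1D\big)\ge cD/\sqrt m .
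\]
\end{lemma}

\begin{proof}
We first show that any Euclidean vectors $y_0,\dots,y_m$ satisfy
\begin{equation}\label{eq:pz}
\PP\Big(\mathcal C,\ \Big|y_0+\sum_{k\ge1}s_ky_k\Big|^2\ge c\sum_{k\ge0}|y_k|^2\Big)\ge c .
\end{equation}
Given $\mathcal C$, the vector $(a_ks_k)_k$ is symmetric and exchangeable. Its covariance has eigenvalue $\E[(a\cdot s)^2\mid\mathcal C]/m$ in the all-ones direction, and this lies in $[c,1]$ by the central limit theorem. The other eigenvalues are equal, and they are at least $1$ because the trace is $m$. So the conditional second moment of $|y_0+\sum s_ky_k|$ is at least $c\sum|y_k|^2$. Its conditional fourth moment is at most $3(\sum|y_k|^2)^2/\PP(\mathcal C)$. The Paley--Zygmund inequality gives \eqref{eq:pz}.

Let $D_1^2=\sum_{k\ge0}|v_k|^2$, $v(s)=v_0+\sum_{k\ge1}s_kv_k$ and $\beta(s)=\beta_0+\sum_{k\ge1}s_k\beta_k$. Given $s$, the function $h$ is affine with gradient $v(s)$, and
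\[
\E[h\mid s]=\beta(s)+\mu\chi,\qquad v(s)\cdot a_A=\tfrac12v(s)\cdot a+\tfrac12\chi',
\]
where, with indices in $[m]$,
\[
\chi=\sum_js_jv_{0j}+\sum_{k\ne j}s_ks_jv_{kj},\qquad\chi'=\sum_ja_js_jv_{0j}+\sum_{k\ne j}a_js_ks_jv_{kj}.
\]
The second identity uses $\sum a_kv_{kk}=0$. Each of $|v(s)|,\chi,\chi'$ has second moment at most $2D_1^2$. By \eqref{eq:pz} and Chebyshev's inequality, there is a set of sign vectors in $\mathcal C\cap\Omega$, of probability at least $c$, on which all three are $O(D_1)$ and whichever one we choose of the following holds:
\begin{equation}\label{eq:options}
|\beta(s)|\ge c\sqrt{D^2-D_1^2},\qquad\text{or}\qquad|v(s)|\ge cD_1 .
\end{equation}

Fix such an $s$ and regress $h$ on $f$. This gives $h=\theta f+h_0+\varrho\zeta$, where $\theta$, $h_0$ and $\varrho\ge0$ are constants, and $\zeta$ has mean zero, variance one, and is uncorrelated with $f$. If $\varrho=0$, omit $\zeta$. We have $|\theta|\le CD_1/\sqrt m$, and so $h_0=\beta(s)+O(D_1)$. Since $|A|\ge0.45m$, we also have
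\[
\sqrt3\,\varrho\ge\operatorname{dist}\big(v(s),\R a_A\big)\ge|v(s)|-\frac{|v(s)\cdot a_A|}{\sqrt{|A|}}\ge\frac{|v(s)|}4-\frac{CD_1}{\sqrt m}.
\]
If $D_1/D$ is below a small absolute constant, choose the first option in \eqref{eq:options}. Otherwise choose the second. In both cases $|h_0|+\varrho\ge80c_1D$ for an absolute constant $c_1\in(0,1)$.

The standardization of $f$, together with $\zeta$, is an isotropic log-concave vector. Apply \eqref{eq:lc} as in Lemma \ref{lem:slab}(d). With conditional probability at least $cD/\sqrt m$, the following both hold:
\begin{itemize}
\item $\zeta$ has the sign of $h_0$ (taken positive if $h_0=0$), and $1/40\le|\zeta|\le1/20$;
\item $f$ has the opposite sign, and $|f|\le c_1D/4$.
\end{itemize}
On this event $|h_0+\varrho\zeta|\ge2c_1D$ and $|\theta f|\le c_1D$. So $|h|\ge c_1D$ and $fh<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

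Suppose $\delta(g)\le c_2/m$, where $c_2\le c_0$ is a small constant chosen below. Put $\eta=c_2/\sqrt m$. Starting from $S=[m]$, apply Lemma \ref{lem:match} repeatedly. After each application, renumber the neurons in $S$ so that $k=i$, and remove $i$ from $S$. At every stage, the accumulated squared error is at most
\[
2C_0^2\sum_{\ell=1}^m\Big(\eta^2+\frac\eta\ell\Big)\le Cc_2 .
\]
This is below $\kappa^2$ for small $c_2$, so the process runs until $S$ is empty. We obtain
\[
g=L_0+\sum_{k=1}^mc_k|x_k+R_k|,\qquad\sum_k\|R_k\|^2\le Cc_2,
\]
where $R_k$ does not involve $x_k$. Nothing is known yet about $L_0$ or the output weights.

Put $\tilde g=L_0+\sum_kc_ks_k(x_k+R_k)$ and $\lambda_0=\frac2m\sum_ka_kc_k$. Since $f=\frac12a\cdot x+\frac12\sum_ka_ks_kx_k$, the function $h=\tilde g-\lambda_0f$ has the form \eqref{eq:h}, with
\[
\Delta_k=(c_k-\lambda_0a_k/2)x_k+c_kR_k\quad(k\ge1),\qquad\Delta_0=L_0-\tfrac12\lambda_0\,a\cdot x+\mu\sum_kv_{kk}.
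\]
The choice of $\lambda_0$ gives $\sum a_kv_{kk}=0$. If $\lambda_0=D=0$, then $g=0$, which contradicts the bound on $\delta(g)$. So we may multiply $g$ by a positive number to arrange $\max(|\lambda_0|,D)=1$.

We claim that
\begin{equation}\label{eq:D}
D\le C\sqrt m\,\delta(g).
\end{equation}
Assume $D>0$. On the event of Lemma \ref{lem:linear}, the network $g=\lambda_0f+h+(g-\tilde g)$ flips $x$ unless $|g-\tilde g|\ge c_1D/2$. Almost everywhere, $|g-\tilde g|\le2\sum_k|c_k|(|R_k|-|x_k|)_+$. By Lemma \ref{lem:slab}(b) and Markov's inequality,
\[
\PP\big(\Omega,\ |f|\le c_1D/4,\ |g-\tilde g|\ge c_1D/2\big)\le\frac C{\sqrt m}\sum_k|c_k|\,\|R_k\|^2\le\frac{C\sqrt{c_2}\,D}{\sqrt m}.
\]
The last step uses Cauchy--Schwarz and $\|c_kR_k\|\le\|\Delta_k\|$. For small $c_2$, this is at most half the lower bound in Lemma \ref{lem:linear}. This proves \eqref{eq:D}.

In particular $D\le C/\sqrt m<1/4$, so $|\lambda_0|=1$. As $|c_k-\lambda_0a_k/2|\le D$, each output weight $c_k$ has the sign of $\lambda_0a_k$ and magnitude at least $1/4$. Hence $c_k|x_k+R_k|$ differs from $\lambda_0a_k|x_k|/2$ by at most $|\Delta_k(x)|$. For every $x$, it follows that
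\begin{equation}\label{eq:uniform}
|g(x)-\lambda_0f(x)|\le\sum_{k=0}^m|\Delta_k(x)|+\sqrt m\,D\le C\sqrt m\,D\,(1+|x|).
\end{equation}

The middle expression has expectation at most $3\sqrt m\,D\le C$. By Lemma \ref{lem:slab}(a), $|f|\ge c\sqrt m$ with probability at least $1/2$. So $\lambda_0=-1$ would force $\delta(g)\ge1/4$, and we conclude that $\lambda_0=1$. Now \eqref{eq:D} and \eqref{eq:uniform} give the first assertion. The second follows from $\sum_k\|R_k\|^2\le16D^2$. \qed

\subsection{Proof of Theorem \ref{thm:price}}

\emph{Lower bound.} Suppose that $g$ flips a point $x$ with $|x|\le2\sqrt d$ and $|f(x)|\ge\eps\sqrt m$. Then $|\lambda g(x)-f(x)|\ge\eps\sqrt m$ for every $\lambda>0$. By Theorem \ref{thm:rigid}, either $\delta(g)>c/m$ or $\delta(g)\ge c\eps/\sqrt{md}$. Since $\eps\le10$ and $m\le d$, both cases give the bound.

\emph{Upper bound.} By \eqref{eq:relu}, for every $V$,
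\begin{equation}\label{eq:fV}
0\le f_V(x)-f(x)-\alpha(x)\cdot Vz\le\sum_{k\le m/2}\big(|(Vz)_k|-|x_k|\big)_+ .
\end{equation}
Regularity gives $\alpha_*\cdot b_*=|b_*|^2\ge3m/32$. Therefore $\|V_*\|_F\le C\eps/\sqrt d$ and $f_{V_*}(x^*)\ge-\eps\sqrt m+2\eps\sqrt m>0$.

Fix $z$ and let $Q=f_{V_*}-f$. This is a sum of functions of single coordinates, with variance at most $|V_*z|^2$. The entries of $V_*z$ sum to zero, so by \eqref{eq:fV} its mean is $O(|V_*z|^2)$. Put $\nu=|V_*z|+|V_*z|^2$. By Lemma \ref{lem:slab}(a),
\[
\PP(\Omega,\,|f|\le|Q|)\le\PP(\Omega,\,|f|\le\nu)+\sum_{j\ge0}\PP\big(\Omega,\,|f|\le2^{j+1}\nu,\,|Q|\ge2^j\nu\big)\le\frac{C\nu}{\sqrt m}.
\]
A flipped point satisfies $|f|\le|Q|$. Averaging over $z$ gives $\delta(f_{V_*})\le C\eps/\sqrt{md}+e^{-cm}$. Finally, $e^{-cm}\le d^{-2}\le\eps/\sqrt{md}$. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

\emph{Part (i).} Let $\Lambda=\log d$, and suppose $N\le c_3(md)^{3/2}/(\eps\Lambda^3)$. In particular $N\le d^4$. We choose $K$ large, then $c_3$ small, and then the constant in $m\ge C\Lambda^2$ large. Other constants below do not depend on these choices.

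First reveal the first $m$ coordinates of all clean points. We use Chernoff and Hoeffding bounds, Lemma \ref{lem:slab}(a), and the identity $b_j\cdot b_l=(\alpha_j-\frac12\one)\cdot b_l$. With probability at least $1-d^{-2}$, all of the following hold:
\begin{itemize}
\item $f(x^{(j)})\ne0$ and $|b_j|^2\ge m/10$ for every $j\in[N]$;
\item $|\alpha_l\cdot b_j|=|b_l\cdot b_j|\le C\sqrt{m\Lambda}$ for all distinct $j,l\in[N]\cup\{*\}$;
\item each $x^{(j)}$ has at most $C(t\sqrt m+\Lambda)$ indices $k\le m$ with $|x^{(j)}_k|\le t/\sqrt m$;
\item $|J|\le C(Nt/\sqrt m+\Lambda)$.
\end{itemize}
Put $\gamma=\Lambda\sqrt{|J|/(md)}$. Then $\gamma^2\le C(c_3K+\Lambda^3/(md))$, which we can make as small as we wish.

The vectors $z_j$ are still independent standard Gaussians. For $l\in[N]\cup\{*\}$, define the interference
\[
X_l=\frac{40t}{mn}\sum_{j\in J\setminus\{l\}}y_j\,(z_j\cdot z_l)\,b_j .
\]
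Given $z_l$ with $|z_l|\le2\sqrt d$, this is a centered Gaussian vector. The standard deviation of $\alpha_l\cdot X_l$ is at most $C\gamma t/\sqrt\Lambda$, and that of each entry is at most $C\gamma t/(\Lambda\sqrt m)$. For $l\in[N]$, the vector $V_*z_l$ is $b_*$ times a centered Gaussian of standard deviation at most $C\eps/\sqrt{md}=Ct/(K\Lambda\sqrt m)$.

So, with probability at least $1-d^{-2}$, we have $|\alpha_*\cdot X_*|\le C\gamma t$, and every $l\in[N]$ satisfies $n/2\le|z_l|^2\le2n$ and
\[
|\alpha_l\cdot(V_*z_l+X_l)|+\sqrt m\,\|V_*z_l+X_l\|_\infty\le C(\gamma+1/K)\,t\le t/4 .
\]

By \eqref{eq:attack}, $Vz_l$ equals $V_*z_l+X_l$, plus the repair term $40t\,y_l|z_l|^2b_l/(mn)$ when $l\in J$. The entries of the repair term are at most $80t/m$ in magnitude, so $\|Vz_l\|_\infty\le t/\sqrt m$. The right side of \eqref{eq:fV} at $x^{(l)}$ is therefore at most $Ct(t+\Lambda/\sqrt m)\le t/4$. There are three cases.
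\begin{itemize}
\item If $l\in[N]\setminus J$, then $y_lf_V(x^{(l)})\ge t-t/2>0$.
\item If $l\in J$, the repair term contributes $40t|z_l|^2|b_l|^2/(mn)\ge2t$ to $y_l\,\alpha_l\cdot Vz_l$. Hence $y_lf_V(x^{(l)})\ge2t-t/2>0$.
\item At the target, \eqref{eq:fV} gives $f_V(x^*)\ge\eps\sqrt m-C\gamma t>0$, because $t\le\eps$.
\end{itemize}
Thus $f_V$ is a backdoor.

Finally, $\E\|V-V_*\|_F^2\le Ct^2|J|/(md)=CK^2\gamma^2\eps^2/d$, where the expectation is over the $z_j$. Each row of $V-V_*$ has $n$ independent, identically distributed centered Gaussian entries. So the squared norm is at most twice its mean, except with probability $me^{-cn}\le d^{-2}$. This gives the norm bound. The total failure probability is at most $3d^{-2}\le1/d$.

\medskip\noindent\emph{Part (ii).} We count the labelings of $M$ points by $\G_m$. By Sauer's lemma, each neuron has at most $(M+1)^{d+1}$ activation patterns. Once all patterns are fixed, the outputs are linear in the $(m+1)(d+1)$ coefficients of $L_0$ and of the products $c_kL_k$. So the number of labelings is at most $\Gamma(M)=(M+1)^{(2m+1)(d+1)}$.

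By the double-sampling bound of \cite{behw}, the probability that some $g\in\G_m$ with $\delta(g)>\delta_0$ flips no point of $\D$ is at most $2\Gamma(2N)2^{-\delta_0N/2}$, provided $N\ge8/\delta_0$. Take $\delta_0$ to be half the lower bound in Theorem \ref{thm:price}. For $N=\lceil C(md)^{3/2}(\log d)/\eps\rceil$ with $C$ large, this probability is below $1/d$. Adding points can only decrease it.

Outside this event, every $g\in\G_m$ consistent with $\D$ has $\delta(g)\le\delta_0$. By the proof of the lower bound in Theorem \ref{thm:price}, such a $g$ flips no $x$ with $|x|\le2\sqrt d$ and margin at least $\eps$. \qed

\end{document}
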